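# Which Omega-Regular Objectives Are PAC Learnable from the Recurrence Time of the Environment?

Claude

*Autonomous unpublished manuscript*

## Abstract

The recurrence time was proposed as a parameter for probably approximately correct (PAC) learning of $\omega$-regular objectives in Markov decision processes. It is measured on the product of the environment with an automaton. We determine exactly when a bound $T$ on the recurrence time of the environment alone can take its place. Every $\omega$-regular objective over $d\ge2$ letters falls into one of two cases, and it is decidable which. Either no learner that halts can be PAC, or $\tilde O(T^{d})$ samples suffice, up to factors polynomial in the other parameters. The exponent is optimal: for every $d\ge 2$, some learnable LTL objective requires $\Omega(T^d)$ samples on environments with $6d-1$ states.

## 1 Introduction

Linear temporal logic (LTL) lets a designer state what a reinforcement learning agent should achieve over an infinite run. Such objectives can depend on transitions too rare to be observed. Without assumptions on the environment, only the formulas decided within a fixed number of steps are PAC learnable (Yang, Littman, and Carbin 2022; see also Alur et al. 2022).

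Perez, Somenzi, and Trivedi (2024) respond with the *recurrence time*, which measures how quickly positional policies settle into a recurrent class and cover it. This assumption is attractive because it permits arbitrarily small transition probabilities. Their sample bound, stated as $\tilde O(|S|^3|A|T^3/\varepsilon^4)$, refers to the product of the environment with an automaton for the objective. The user therefore needs a new value of $T$ for each automaton, and that value has to account for policies with memory.

A natural improvement would use a single $T$, describing only the environment. The following example shows two obstacles.

**Example 1 (A skipped grant).** Three states labeled $a$ (request), $b$ (grant), and $c$ form a cycle. At the $c$-state the agent may instead stop, moving to an absorbing state labeled $c$. With probability $p\le 1/2$, the $a$-state skips directly to the $c$-state. The recurrence time of this environment is bounded independently of $p$.

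The formula $\mathbf F(a\wedge\mathbf G\neg b)$ has optimal probability $0$ when $p=0$. It has optimal probability $1$ for every $p>0$, because the agent can wait for a skip and then stop. No finite sample separates these cases.

Its negation $\mathbf G(a\to\mathbf Fb)$ will turn out to be learnable from $T$ in all environments. This cannot be shown by bounding the recurrence time of a deterministic product. If the agent never stops, that product has a recurrent state in which a request is pending at $c$, and visiting it takes $\Omega(1/p)$ steps.

**Contributions.** We define a decidable property of $\omega$-regular languages, called *tameness*, and prove three results.

1. An objective that is not tame cannot be learned from the environment's recurrence time with any finite number of samples, even with a generative model (Theorem 1).
2. A tame objective over $d$ letters can be learned from $\tilde O(T^d)$ sampled transitions, up to factors polynomial in $|S|$, $|A|$, and $1/\varepsilon$ (Theorem 2). In particular, every learnable objective is learnable with polynomially many samples.
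3. For each $d\ge2$, some tame LTL objective requires $\Omega(T^d)$ samples (Theorem 3). Thus no fixed power of $T$ serves all learnable formulas.

**Related work.** The closest results are the parameter of Perez et al. (2024) and the assumption-free classification of Yang et al. (2022). We use the definition of the former but none of its theorems. From the latter, and from Alur et al. (2022), we take the method of hiding a rare transition behind one of two actions. Their rare transitions lead out of a cycle, which a recurrence bound forbids. Ours stay inside a quickly covered cycle. Yang, Littman, and Carbin (2023) also connect learnability with continuity.

Other PAC results assume a known transition graph (Fu and Topcu 2014) or a minimum transition probability (Brázdil et al. 2014; Ashok, Křetínský, and Weininger 2019; Voloshin et al. 2022). Svoboda, Bansal, and Chatterjee (2024) treat reachability using a distance parameter that depends on the target. Wagner, Witzman, and Ong (2025) give nearly tight generative-model bounds for Büchi conditions on states, in terms of a transient time and the least probability inside end components. Like them, we recover end components from an incomplete graph. To our knowledge, no earlier work classifies objectives under a recurrence bound on the environment.

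Our algorithm calls the finite-horizon learner of Zhang, Ji, and Du (2021). It begins by learning to reach each state, as in Jin et al. (2020). Grouping infinite words by their recurring letters is familiar from the alphabetic topologies of Diekert and Kufleitner (2011).

## 2 Preliminaries

Fix an alphabet $\Sigma$ with $d\ge2$ letters, such as $2^{AP}$, and an $\omega$-regular objective $L\subseteq\Sigma^\omega$. An *environment* is a labeled Markov decision process (MDP) $\mathcal M=(S,A,P,s_0,\lambda)$ with $\lambda:S\to\Sigma$. Put $N=|S|$ and $K=|A|$. Policies may use history and randomness, and *positional* policies are maps $S\to A$. The value $p^{\mathcal M}$ is the supremum, over policies, of the probability that $\lambda(s_0)\lambda(s_1)\cdots\in L$. A policy is $\varepsilon$-optimal if it achieves at least $p^{\mathcal M}-\varepsilon$.

We abbreviate strongly connected component as SCC, and bottom SCC as BSCC. An *end component* is a nonempty, closed, strongly connected set of state-action pairs. We use the same symbol for its set of states. The following facts are standard (Baier and Katoen 2008; Puterman 1994; Thomas 1990).

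- Under any policy, the pairs used infinitely often almost surely form an end component. Maximal end components have disjoint state sets.
- Reachability and discounted objectives have positional policies that are optimal from every state.
- The $\omega$-regular languages are effectively closed under Boolean operations and are recognized by deterministic Muller automata. Every nonempty one contains a word $yz^\omega$.

A *tracker* for $L$ is a finite deterministic transition system $(Q,q_0,\cdot)$ over $\Sigma$, with all states reachable, such that the residual $L_q=\{w:xw\in L\}$ depends only on $q=q_0\cdot x$. Every deterministic automaton for $L$ gives one. The *residual tracker* has the distinct residuals as its states. Put $m=|Q|$.

The product with a tracker starts at $(s_0,q_0\cdot\lambda(s_0))$. It moves from $(s,q)$ to $(s',q\cdot\lambda(s'))$ when the environment moves from $s$ to $s'$. A set of product states is *upward closed* if, together with $(s,q)$, it contains every $(s,q')$ with $L_q\subseteq L_{q'}$. Reading a letter preserves inclusion of residuals.

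We need one result from finite-horizon learning.

**Fact 1** (Zhang, Ji, and Du 2021, Theorem 1 and the PAC bound following it). *Consider a time-homogeneous episodic MDP with $N'$ states, $K$ actions, horizon $h$, and nonnegative rewards that total at most $1$ per episode. A polynomial-time algorithm finds an $\alpha$-optimal policy with probability $1-\delta$ using $O\big((N'K/\alpha^2+N'^2K/\alpha)\,\mathrm{polylog}(N'Kh/(\alpha\delta))\big)$ episodes.*

The subroutine $\mathrm{Reach}(z,Y,h,\alpha)$ applies this algorithm to reaching $Y$ from $z$ within $h$ steps. It also estimates the success probability of the returned policy to within $\alpha$, by running that policy.

## 3 Main Results

Following Perez et al. (2024), the $\eta$-recurrence time is the least $t$ with this property: under every positional policy, with probability at least $1-\eta$, the first $t$ steps from $s_0$ include two visits to each state of some BSCC. We summarize these times, over all $\eta$, by one number.

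**Definition 1.** An environment is *$T$-recurrent* if its $2^{-j}$-recurrence time is at most $jT$ for every integer $j\ge1$.

Suppose that from every state, and under every positional policy, the double visit occurs within $T$ steps with probability at least $1/2$. Then the environment is $T$-recurrent by the Markov property. In particular, every finite environment is $T$-recurrent for some integer $T$.

A learner is given $S,A,s_0,\lambda,T$, and $\varepsilon$. It samples trajectories and may reset to $s_0$ at any time. Each transition counts as one sample.

**Definition 2.** The objective $L$ is *learnable* if some learner, for all $T$ and $\varepsilon>0$ and on every $T$-recurrent environment, halts almost surely and returns an $\varepsilon$-optimal policy with probability at least $2/3$.

To describe the learnable objectives, fix a tracker and a nonempty $B\subseteq\Sigma$.

- $\mathrm{Full}(B)$ is the set of words in $B^\omega$ in which every letter of $B$ occurs infinitely often.
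- The *$B$-graph* consists of the tracker's edges with labels in $B$. A *$B$-component* is an SCC of this graph whose internal edges carry every letter of $B$.
- A state $q$ is *$B$-dead* if $L_q\cap\mathrm{Full}(B)=\emptyset$. Its successors in the $B$-graph are then $B$-dead as well.

**Definition 3.** A $B$-component $\Gamma$ is

- *winning* if every word of $\mathrm{Full}(B)$ that labels some path inside $\Gamma$ belongs to $L_q$ for **every** $q\in\Gamma$;
- *losing* if its states are $B$-dead and there are states $q_c\in\Gamma$, for $c\in B$, such that every internal $c$-edge ends in $q_c$, and $L_{q\cdot c}\subseteq L_{q_c}$ for all $q\in\Gamma$.

A tracker is *tame* if, for every $B$, each $B$-component is winning or losing. An objective is tame if it has a tame tracker.

Informally, one skip cannot spoil a winning behavior, and waiting for a skip cannot improve a losing one. Every finite path inside a $B$-component extends to an infinite path inside it that is labeled by a word of $\mathrm{Full}(B)$. Hence:

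$$\text{if $\Gamma$ is winning, $q\in\Gamma$, and $y$ labels a path inside $\Gamma$, then $q\cdot y$ is not $B$-dead.}\tag{1}$$

### 3.1 Learnable Objectives Are Tame

We first turn learnability into a continuity property.

**Lemma 1.** *Let $L$ be learnable. Let $\mathcal M_p$, for small $p\ge0$, be $T$-recurrent environments that differ only in transition probabilities, which are continuous in $p$. Suppose the initial state has one fixed successor and no incoming transition. Then $p^{\mathcal M_p}\to p^{\mathcal M_0}$ as $p\to0$.*

*Proof.* Otherwise the two values differ by at least $3\varepsilon$, for some $\varepsilon>0$ and arbitrarily small $p$. Let $[p,p']$ join $\mathcal M_p$ and $\mathcal M_{p'}$ at their initial states, with the first action selecting the left or right copy. This environment is $T$-recurrent. In $[p,0]$ and $[0,p]$, an $\varepsilon$-optimal policy selects the better copy with probability at least $2/3$. So no policy is $\varepsilon$-optimal in both.

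On $[0,0]$, the learner halts within some number $n$ of samples with probability at least $0.95$. For small $p$, its first $n$ samples can be coupled with those on either $[p,0]$ or $[0,p]$ so that they agree with probability at least $0.95$. On $[0,0]$, it thus returns a policy from each of two disjoint sets with probability at least $2/3-0.1>1/2$, which is impossible. ∎

**Theorem 1 (Impossibility).** *If the residual tracker of $L$ is not tame, then $L$ is not learnable. This holds even if the learner can sample any state-action pair directly.*

*Proof.* The proof of Lemma 1 applies to such learners too. Assume that $L$ is learnable.

A *$B$-loop* is a pair $(q,u)$ in which $u=u_1\cdots u_k$ has letter set $B$ and $q\cdot u=q$. It is *accepting* if $u^\omega\in L_q$, and *rejecting* otherwise. Given a loop, choose a nonempty word $x$ with $q_0\cdot x=q$.

Build $\mathcal M_p$ from a path labeled $x$ that leads into a cycle with states $1,\dots,k$, labeled by $u$. At each cycle state the process advances with probability $1-p$. With probability $p$ it *skips* to a uniformly random cycle state. For $p\le1/(4k)$, any $2k$ consecutive steps contain no skip with probability at least $1/2$. So these environments are $T$-recurrent for a common $T$. As $p\to0$, the probability that the first skip goes from $i$ to $j$ tends to $1/k^2$.

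*Step 1: if $(q,u)$ is accepting, then $u_j\cdots u_ku^\omega\in L_q$ for all $j$.* Let $v_p(j)$ be the value when the path enters the cycle at $j$. Conditioning on a first skip from $k$ to $j$ gives
$$1-v_p(1)\ge\big(k^{-2}-o(1)\big)\big(1-v_p(j)\big).$$
By Lemma 1, $v_p(1)\to1$ and $v_p(j)\to v_0(j)$. Hence $v_0(j)=1$.

*Step 2: if $(q,u)$ is rejecting and $r_i=q\cdot u_1\cdots u_i$, then*
$$L_{r_i\cdot u_j}\subseteq L_{r_j}\qquad(1\le i,j\le k).\tag{2}$$
Rotations of a rejecting loop are rejecting, so we may take $j=k$, where $r_k=q$. Suppose an ultimately periodic word $w$ lies in $L_{r_i\cdot u_k}\setminus L_q$. At state $k$, add an exit action that leads to a deterministic lasso spelling $w$. The family is still $T$-recurrent for a common $T$.

For $p=0$, every run spells $xu^\omega$ or some $xu^lw$, so the value is $0$. For $p>0$, the agent can exit immediately after a first skip from $i$ to $k$. This wins with probability $k^{-2}-o(1)$, contradicting Lemma 1.

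Induction on $|v|$ using (2) gives $L_{q\cdot v}\subseteq L_{r_j}$ for every $v\in B^+$ that ends in the letter $u_j$. In particular,
$$L_{q\cdot v}\subseteq L_q\quad\text{whenever $v\in B^+$ ends in $u_k$.}\tag{3}$$

*Step 3: if $(q,u)$ is rejecting, then $q$ is $B$-dead.* Call a word of $B^\omega$ *rich* if every word of $B^*$ occurs in it infinitely often. For $p>0$, the cycle of any $B$-loop emits a rich word almost surely.

If $q$ is not $B$-dead, then $L_q$ contains some $yz^\omega\in\mathrm{Full}(B)$. After lengthening $y$ and $z$, the pair $(q\cdot y,z)$ is an accepting $B$-loop. By Lemma 1, its environment has positive value for small $p>0$. So $L_q$ contains a rich word $w$.

Take a deterministic Muller automaton for $L_q$, restricted to $B$. There is a single finite word that leads every state into a bottom SCC, obtained by treating the starting states one after another. Similarly, each bottom SCC has a word that covers it from each of its states. Thus the run on a rich word enters a bottom SCC and visits all its states infinitely often.

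Choose a prefix $v$ of $w$ that ends in $u_k$ and has entered this SCC. Then $L_{q\cdot v}$ contains every rich word, and by (3) so does $L_q$. The environment of $(q,u)$ therefore has value $1$ for $p>0$ and value $0$ for $p=0$. This contradicts Lemma 1.

*Step 4: every $B$-component $\Gamma$ is winning or losing.* Suppose $\Gamma$ contains a rejecting $B$-loop. By Step 3, all states of $\Gamma$ are $B$-dead. A loop through all internal edges of $\Gamma$ is therefore rejecting. Applied to this loop, (2) gives $L_{q\cdot c}\subseteq L_r$ for every $q\in\Gamma$ and every target $r$ of an internal $c$-edge. Any two such targets thus have the same residual, so they coincide. Hence $\Gamma$ is losing.

Suppose instead that all $B$-loops in $\Gamma$ are accepting but $\Gamma$ is not winning. Then, for some $q\in\Gamma$, a word $yz^\omega\in\mathrm{Full}(B)\setminus L_q$ labels a path inside $\Gamma$. We may assume that $y$ is nonempty and that $(q\cdot y,z)$ is a $B$-loop. This loop is rejecting, so $q\cdot y$ is $B$-dead. However, some $B$-loop $(q,u)$ has $y$ as a factor. Step 1 then gives a word of $L_q\cap\mathrm{Full}(B)$ that begins with $y$, a contradiction. ∎

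### 3.2 The Tame-PAC Algorithm

Fix a tame tracker. Our algorithm identifies product states from which it can safely commit to winning, and then learns to reach them. The main difficulty is to show that these states can be reached quickly, although the product has no recurrence bound.

Definition 1 constrains only runs from $s_0$. Once hard-to-reach states are discarded, it yields a bound from every state.

**Lemma 2.** *Let $\mathcal M$ be $T$-recurrent and $0<\rho<1$. Keep a set of states, each reachable from $s_0$ with probability at least $\rho$ under some policy. Form $\mathcal M^\circ$ by making all other states absorbing. Let $j$ be the least positive integer with $2^j>8NjT/\rho$, and let $H=4NjT$.*

*In $\mathcal M^\circ$, under any positional policy $\pi$ and from any state, a set $D$ that contains no BSCC of $\pi$ is left in expected time at most $H$.*

*Proof.* Put $t=jT$. All states of $D$ are kept, so the two environments agree on $D$. Fix $s\in D$, and let $\xi$ be the probability, from $s$, of leaving $D$ before returning to $s$. The expected number of visits to $s$ before leaving $D$ is at most $1/\xi$. It therefore suffices to refute $\xi<1/(4t)$.

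Let $h(y)$ be the probability, from $y$, of hitting $s$ before leaving $D$, with $h(s)=1$ and $h=0$ outside $D$. Some interval $(\beta,\beta+\frac1{2N})\subseteq(0,\frac12)$ contains no value of $h$. Put $D'=\{y:h(y)>\beta\}$.

From any $y\in D'$, the run hits $s$ before leaving $D'$ with probability at least $h(y)-\beta\ge1/(2N)$. From $s$, it leaves $D'$ before returning with probability at most $2\xi<1/(2t)$, because $h\le1/2$ outside $D'$. So, with probability at least $1/2$, it returns to $s$ at least $t$ times without leaving $D'$. Call this *lingering*.

Let the positional policy $\pi'$ follow $\pi$ on $D'$ and maximize the probability of reaching $D'$ elsewhere. In $\mathcal M$, it reaches $s$ with probability at least $\rho/(2N)$. We show that it misses the double visit by time $t$ with probability at least $\rho/(8Nt)>2^{-j}$, contrary to Definition 1.

If $s$ is transient under $\pi'$, reaching $s$ and lingering is enough. Otherwise, the BSCC of $s$ contains a state $x\notin D'$. Let $r$ be the probability, from $x$, of hitting $s$ before returning to $x$. Condition on the first visit to $\{s,x\}$.

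- If it is to $s$, lingering leaves $x$ unvisited by time $t$. This has probability at least $1/2$.
- If it is to $x$ and $r\ge1/(2t)$, going directly to $s$ and lingering leaves $x$ with at most one visit. This has probability at least $1/(4t)$.
- If it is to $x$ and $r<1/(2t)$, then $s$ remains unvisited with probability at least $(1-r)^t\ge1/2$.

In each case, the only BSCC that the run enters is not covered twice. ∎

Lemmas 3–7 concern $\mathcal M^\circ$. For $Z\subseteq S$, call a state-action pair *$Z$-internal* if it belongs to an end component whose states lie in $Z$.

**Lemma 3.**

1. *From any state and under any policy, the expected number of steps that use a pair that is not $Z$-internal, before $Z$ is left, is at most $H$.*
2. *Deleting any set of transitions of probability below $1/(2NH)$ from the transition graph leaves the end components unchanged.*

*Proof.* For part 1, give reward $1$ to the steps in question and stop upon leaving $Z$. A positional policy collects reward only until it leaves $Z$ or enters a BSCC contained in $Z$. By Lemma 2, its expected total is at most $H$. Positional policies are optimal for every discount factor, so letting that factor tend to $1$ gives the bound for all policies.

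For part 2, fix a positional policy and a BSCC $C$ of the smaller graph. If $C$ were not a true BSCC, it would contain none, and would be left in expected time at most $H$. But each step leaves $C$ with probability at most $1/(2H)$, so this expected time is at least $2H$. Hence $C$ is a true BSCC. Conversely, each true BSCC contains a BSCC of the smaller graph and therefore equals it.

Finally, each pair $(s,a)$ of an end component lies in a positional BSCC inside that component: play $a$ at $s$ and head for $s$ elsewhere. So in both graphs, the end components are the unions of positional BSCCs that are connected through shared states. ∎

Given $0<\varepsilon\le1$, set $\rho=\varepsilon/(20N)$ and $\theta=\varepsilon/(10m)$. Take $H$ from Lemma 2, and define
$$J=\lceil 2m/\theta^2\rceil,\qquad n_0=0,\qquad n_i=J(n_{i-1}+2H),$$
$$\Lambda=d\,(2n_m/\theta+3mNH),\qquad \ell=\lceil\Lambda^d/\theta\rceil .$$
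Since $n_m\le4HJ^m$, the quantity $\Lambda$ is linear in $H$.

> **Algorithm 1: Tame-PAC**
>
> 1. For each $s$, run $\mathrm{Reach}(s_0,\{s\},H,\rho)$. Keep $s$ if the estimate is at least $2\rho$. From now on simulate $\mathcal M^\circ$. To start an episode at a kept state, repeat the policy just found until that state is reached.
> 2. Sample each pair at a kept state often enough to see all its transitions of probability at least $1/(2NH)$. Use the observed graph to compute end components.
> 3. Set $W_0=\emptyset$. For $i=1,\dots,m$:
>    - For each product state $z$, run $\mathrm{Reach}(z,W_{i-1},\ell,\theta/3)$. Say that $z$ *passes* if the estimate is at least $1-8\theta/3$.
>    - For each $B$ and each winning $B$-component $\Gamma$, collect the states $s$ with $\lambda(s)\in B$ such that $(s,q\cdot\lambda(s))$ passes whenever $q\in\Gamma$ and $q\cdot\lambda(s)\notin\Gamma$. For each maximal end component $C$ within these states with $\lambda(C)=B$, *certify* $C\times\Gamma$.
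>    - Let $W_i$ be the upward closure of the union of $W_{i-1}$ and the certified sets.
> 4. Run $\mathrm{Reach}(z_0,W_m,\ell,\theta)$ from the initial product state $z_0$. Return the resulting policy, switching to the policy of Lemma 4 upon reaching $W_m$.

We assume for now that all sampling steps succeed. Then kept states satisfy the hypothesis of Lemma 2, and the computed end components are correct. In iteration $i$, a state passes if it can reach $W_{i-1}$ within $\ell$ steps with probability at least $1-2\theta$. For every passing state, the policy found succeeds with probability at least $1-3\theta$.

**Lemma 4.** *For each $(s,q)\in W_i$, the algorithm knows a policy from $s$ under which the subsequent labels form a word of $L_q$ with probability at least $1-3i\theta$.*

*Proof.* We use induction on $i$. A policy for $L_q$ also serves any larger residual, so consider $(s,q)$ in a set $C\times\Gamma$ certified in iteration $i$. Choose actions of $C$ uniformly at random while the tracker stays in $\Gamma$.

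Almost every run on which it stays forever spells a word of $\mathrm{Full}(B)$ inside $\Gamma$, and is accepted. If the tracker leaves $\Gamma$, the product is at a passing state. Follow the policy found for that state, which reaches $W_{i-1}$ with probability at least $1-3\theta$, and apply the induction hypothesis. ∎

We next show that a policy cannot keep acceptance possible for long without meeting a certified state. For a run from $(s,q)$, cut the subsequent labels greedily into shortest factors that contain every letter of $B$. These are its *$B$-rounds*. The run *survives $n$ rounds* if the $n$th round ends by time $\ell$, all labels read until then lie in $B$, and the tracker is not $B$-dead at that time.

The *height* of $q$ is the largest number of SCCs met by a path from $q$ in the $B$-graph. It lies between $1$ and $m$.

**Lemma 5.** *Let $q$ have height at most $i\le m$. Suppose a policy from $(s,q)$ survives $n_i$ $B$-rounds with probability at least $1-\theta$. Then, with probability at least $1-2\theta$, it survives them and visits $W_i$ by their end.*

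*Proof.* We use induction on $i$, the case $i=0$ being vacuous.

Let $\Gamma$ be a winning $B$-component of height at most $i$. Call an environment state $s'$ *anchored* for $\Gamma$ if some policy from $s'$ achieves the following with probability at least $1-\theta$: it completes $n_{i-1}$ rounds within $\ell$ steps, and the labels until then, including $\lambda(s')$, spell a path inside $\Gamma$. Let $Z$ be the set of anchored states.

Take $s'\in Z$ and $r\in\Gamma$ with $r\cdot\lambda(s')\notin\Gamma$. The state $r\cdot\lambda(s')$ has height at most $i-1$. By (1), the anchoring policy survives $n_{i-1}$ rounds from $(s',r\cdot\lambda(s'))$ with probability at least $1-\theta$. By the induction hypothesis, this product state passes in iteration $i$. Consequently,
$$C\times\Gamma\subseteq W_i\quad\text{for every end component $C$ within $Z$ with $\lambda(C)=B$.}\tag{4}$$

Now follow the given policy. The run *fails* when time exceeds $\ell$, a label outside $B$ is read, or the tracker becomes $B$-dead. Group the rounds into blocks of $2H+n_{i-1}$. A block makes *progress* if, during it, the run fails, visits $W_i$, or changes its SCC of the $B$-graph.

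We claim that, given any history without failure, the next block makes progress with probability at least $\theta/2$. Let $\Gamma$ be the SCC at the start of the block. If it is not a $B$-component, no round fits inside it and progress is certain. It is not losing, since the run has not failed. So assume that it is winning, with anchored set $Z$.

Let $\nu$ be the first time after the start of the block at which the state is outside $Z$. Define two events:

- $E_1$: fewer than $2H$ steps strictly between the start of the block and $\nu$ use a pair that is not $Z$-internal.
- $E_2$: time $\nu$ falls within the first $2H$ rounds of the block, and there is no progress by time $\nu$.

Lemma 3 and Markov's inequality give $\Pr(E_1)\ge1/2$.

On $E_2$, a block without progress would make the continuation from $s_\nu$ achieve the event in the definition of anchoring. Since $s_\nu$ is not anchored, progress has conditional probability at least $\theta$.

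On $E_1\setminus E_2$, suppose there is no progress. The first $2H$ rounds then end before $\nu$, and one of them uses only $Z$-internal pairs. That round lies in a single maximal end component within $Z$, whose label set must be $B$. By (4) the run visits $W_i$, a contradiction.

Progress therefore has probability at least $\Pr(E_1\setminus E_2)+\theta\Pr(E_2)\ge\theta/2$, as claimed.

Before failure, the SCC changes at most $m-1$ times. So the expected number of blocks up to and including the first failure or visit to $W_i$ is at most $2m/\theta$. This number exceeds $J$ with probability at most $\theta$. The first $J$ blocks consist of $n_i$ rounds, and a failure during them has probability at most $\theta$. ∎

Lemma 5 limits the time spent before the tracker dies. The definition of a losing component will limit the time spent afterwards.

A *monotone region* $\mathcal X$ is an upward closed set of product states with nonempty sets of allowed actions $A(z)$. We require that allowed actions stay in $\mathcal X$, and that $A(s,q)\subseteq A(s,q')$ whenever $(s,q)\in\mathcal X$ and $L_q\subseteq L_{q'}$. The whole product is an example.

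**Lemma 6.** *Let $\mathcal X$ be a monotone region and let $Y\supseteq W_m$ be upward closed. Call $z\in\mathcal X\setminus Y$ active if $Y$ is reachable from $z$ within $\mathcal X$. For $B\subseteq\Sigma$, let $\kappa_B$ be the first positive time at which the state is inactive or its label is outside $B$.*

*Some positional policy $\sigma$ of $\mathcal X$ maximizes the probability of reaching $Y$ and satisfies $\mathbb E[\kappa_B]\le\Lambda^{|B|}$ for every $B$ and every active initial state.*

*Proof.* For $0<\gamma<1$, let $\Phi(z)$ be the largest expectation of $\gamma^{\text{time to reach }Y}$ within $\mathcal X$. Value iteration shows that $\Phi(s,q)\le\Phi(s,q')$ whenever $L_q\subseteq L_{q'}$.

As in Blackwell (1962), a single positional policy $\sigma$ is optimal for a sequence of discount factors tending to $1$. It therefore maximizes the probability of reaching $Y$. Fix one of these factors. At an active state, $\Phi$ is positive and equals $\gamma$ times its expected next value under $\sigma$.

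We use induction on $|B|$, starting from $\kappa_\emptyset=1$. For nonempty $B$, put $\tau=d\Lambda^{|B|-1}$. The time until either $\kappa_B$ or the end of the first $B$-round equals $\max_{c\in B}\kappa_{B\setminus\{c\}}$. From any active state, its expectation is therefore at most $\tau$.

*Before the tracker dies.* Let $\zeta$ be the minimum of $\kappa_B$ and the first time that the tracker is $B$-dead. Start at an active state whose tracker state is not $B$-dead, and run until $\zeta$ or the end of $n_m$ rounds. This takes expected time at most $n_m\tau$. It takes more than $\ell$ steps with probability at most $n_m\tau/\ell\le\theta/2$.

We claim that $\zeta$ occurs in this period with probability at least $\theta/2$. Otherwise, the run would survive $n_m$ rounds with probability at least $1-\theta$. By Lemma 5, it would then visit $W_m$, whose states are inactive, with probability at least $1-2\theta>\theta/2$. This is a contradiction. Repeating the argument after each period gives $\mathbb E[\zeta]\le2n_m\tau/\theta$.

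*After the tracker dies.* Before $\kappa_B$, the run meets at most $m$ SCCs of the $B$-graph. The expected time spent in one that is not a $B$-component is at most $\tau$, since no round fits inside it. Any other is a losing component $\Gamma$, by (1).

After one step inside $\Gamma$, the product states have the form $(s,q_{\lambda(s)})$. The environment therefore follows the positional policy $\pi(s)=\sigma(s,q_{\lambda(s)})$, extended arbitrarily where this is undefined. By Lemma 2, $\pi$ reaches a BSCC $C$ and visits all its states in expected time at most $NH$.

Suppose this happened before $\kappa_B$ and before leaving $\Gamma$. Then all states $(s,q_{\lambda(s)})$ with $s\in C$ would be active. Take one with the largest value of $\Phi$, say $\phi>0$. Each of its successors under $\sigma$ has the form $(s',r)$ with $s'\in C$ and $L_r\subseteq L_{q_{\lambda(s')}}$. Each successor thus has value at most $\phi$. This gives $\phi\le\gamma\phi$, a contradiction. So the expected time spent in $\Gamma$ before $\kappa_B$ is at most $1+NH$.

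Adding the two phases,
$$\mathbb E[\kappa_B]\le 2n_m\tau/\theta+m(\tau+1+NH)\le\tau\,(2n_m/\theta+3mNH)=\Lambda^{|B|}.\qquad∎$$

**Lemma 7.** *Some policy reaches $W_m$ from $z_0$ within $\ell$ steps with probability at least $p^{\mathcal M^\circ}-\theta$.*

*Proof.* Almost every accepted run ends in an end component $\mathcal E$ of the product. If $B$ is the label set of $\mathcal E$, then no tracker state of $\mathcal E$ is $B$-dead, as the suffixes of that run show. We first prove that $W_m$ can be reached almost surely from any end component with this property.

Let $\mathcal X$ be the upward closure of $\mathcal E$. At $(s,q)$, allow every action that $\mathcal E$ allows at some $(s,r)$ with $L_r\subseteq L_q$. This is a monotone region. Its labels lie in $B$, and none of its tracker states is $B$-dead. By imitating a policy of $\mathcal E$, one can reach every letter of $B$ from every state of $\mathcal X$.

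Suppose $W_m$ is unreachable within $\mathcal X$ from some $z\in\mathcal X$. For $c\in B$, apply Lemma 6 with $Y=W_m\cup\{(s,q):\lambda(s)=c\}$. The bound on $\kappa_{B\setminus\{c\}}$ shows that, from any state reachable from $z$, the letter $c$ can be reached in expected time at most $\Lambda^{d-1}$.

Taking one allowed step and then heading for each letter in turn completes a round. So $n_m$ rounds take expected time at most $2n_md\Lambda^{d-1}\le\theta\ell$. This policy survives $n_m$ rounds with probability at least $1-\theta$. By Lemma 5, it visits $W_m$ with positive probability, a contradiction.

Thus $W_m$ is reachable from every state of the finite closed region $\mathcal X$, and uniformly random allowed actions reach it almost surely.

It follows that the maximal probability of reaching $W_m$ from $z_0$ is at least $p^{\mathcal M^\circ}$. Apply Lemma 6 to the whole product, with $Y=W_m$ and $B=\Sigma$. Stopping its policy after $\ell$ steps loses at most $\Lambda^d/\ell\le\theta$. ∎

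**Theorem 2 (Correctness and Sample Complexity).** *Let $L$ be tame, $0<\varepsilon\le1$, and $0<\delta<1$. On every $T$-recurrent environment, Tame-PAC returns an $\varepsilon$-optimal policy with probability at least $1-\delta$. It uses*
$$O\Big(T^{d}\,K\,\big(N\ln(eKT/\delta)/\varepsilon\big)^{c_L}\Big)$$
*samples, where $c_L$ and the implied constant depend only on $L$. For fixed $L$, its running time is polynomial in $N$, $K$, $T$, $1/\varepsilon$, and $\ln(1/\delta)$.*

*Proof.* Divide $\delta$ among the polynomially many sampling steps, and cap the number of attempts to reach a kept state accordingly. Assume that all steps succeed. By Lemmas 4 and 7, the returned policy achieves at least
$$p^{\mathcal M^\circ}-2\theta-3m\theta\ge p^{\mathcal M^\circ}-\varepsilon/2$$
in $\mathcal M^\circ$.

A discarded state is reached within $H$ steps with probability at most $4\rho$ under any policy. Under a positional policy, no new state is visited after a BSCC has been covered. Covering occurs by time $H$ except with probability $2^{-j}<\rho$. Since positional policies maximize reachability, every policy visits some discarded state with probability at most $5N\rho=\varepsilon/4$.

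The two environments agree until such a visit. Passing from $\mathcal M^\circ$ to $\mathcal M$ thus changes the value of each policy by at most $\varepsilon/4$, which proves $\varepsilon$-optimality.

Starting an episode at a kept state costs $\tilde O(H/\rho)$ samples. Step 1 costs $\tilde O(N^3KH/\rho^2)$ samples, and step 2 costs $\tilde O(N^2KH^2/\rho)$. Steps 3 and 4 make $m^2N+1$ calls to Reach. By Fact 1, each costs $\tilde O\big(m^2N^2K\theta^{-2}(\ell+H/\rho)\big)$. The bound follows from $H=\tilde O(NT)$, the definition of $\ell$, and $d\ge2$. Apart from Reach, the algorithm performs only polynomial-time graph computations. ∎

Theorems 1 and 2 show that $L$ is learnable if and only if its residual tracker is tame. This tracker is computable from an automaton for $L$, and Definition 3 consists of finitely many inclusion and emptiness tests on $\omega$-regular languages. Learnability is therefore decidable.

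### 3.3 The Exponent Is Optimal

Lemma 6 loses one factor of $T$ for each letter. We now construct an objective for which every one of these factors is needed.

Let $\Sigma=\{0,\dots,k\}$, where $k=d-1$. Let $R$ be the set of words whose largest letter $i$ occurs infinitely often, and in which the first occurrence of $ii$, if there is one, is not followed by $i$.

Consider the following rule. Whenever a maximal run of a positive letter $i$ reaches length two, the next three letters must be $i,\,0,\,i+1$. A letter that breaks the rule is a *violation*. For $i=k$, a violation is unavoidable. A *success* is the last letter of a factor $a00b$ with $a,b>0$. The *first phase* of a word ends at its first violation or success.

A word belongs to $L^{(d)}$ if one of the following holds:

- its first phase ends in a success;
- its first phase ends in a violation, and the suffix starting with that letter belongs to $R$;
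- its first phase never ends, and it has infinitely many positive letters.

These conditions are first-order definable, so $L^{(d)}$ is expressible in LTL (see Diekert and Gastin 2008).

**Lemma 8.** *The objective $L^{(d)}$ is tame.*

*Proof.* During the first phase, the tracker stores the last five letters, or the whole prefix if it is shorter. After a success, it stays in a sink.

After a violation, it stores the largest letter $i$ of the suffix read so far, together with a flag. Before the first $ii$, the flag is $1$ if the last letter was $i$, and $0$ otherwise. The flag is $2$ immediately after the first $ii$. It then becomes *bad* on another $i$, or *good* on a smaller letter. A larger letter $i'$ always leads to $(i',1)$.

A singleton $B$-component that accepts all of $\mathrm{Full}(B)$ is winning, and one that accepts none of it is losing. This covers all components except two kinds.

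The first kind is $\{(i,0),(i,1)\}$, with $i=\max B$. A word of $\mathrm{Full}(B)$ that labels a path inside it has no factor $ii$. Read from either state, it produces at most one $ii$, which is followed by a smaller letter. So it is accepted, and the component is winning.

The second kind is a component of the first phase with $i=\max B>0$. An infinite path inside it cannot read $ii$, since the rule would then require the letter $i+1\notin B$. Hence, if $w\in\mathrm{Full}(B)$ labels such a path, every suffix of $w$ lies in $R$. Also, $w$ has infinitely many positive letters. So $w$ is accepted from every state of the first phase, whichever of the three cases occurs. This component is winning too. ∎

**Theorem 3 (Lower Bound).** *Let $d\ge2$ and $T\ge56$. Suppose a learner for $L^{(d)}$ takes at most $n$ samples and returns a $\frac15$-optimal policy with probability at least $2/3$ on every $T$-recurrent environment with $6d-1$ states and $d$ actions. Then*
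$$n\ge\tfrac1{12}\lfloor T/14\rfloor^{d}.$$

*Proof.* Put $t=\lfloor T/14\rfloor\ge4$. The actions are $0,\dots,k$. A *gadget* with parameter $p\le1/2$ has states $\mathtt{wait}$ and $\mathtt{hub}$ labeled $0$, and states $g_{i,1},g_{i,2},g_{i,3}$ labeled $i$ for $1\le i\le k$. Its transitions are as follows.

| State | Action | Next state |
|---|---|---|
| $\mathtt{wait}$ | any | $\mathtt{hub}$ with probability $1/t$, otherwise $\mathtt{wait}$ |
| $\mathtt{hub}$ | $0$ | $\mathtt{hub}$ with probability $p$, otherwise $\mathtt{wait}$ |
| $\mathtt{hub}$ | $i>0$ | $g_{i,1}$ |
| $g_{i,1}$ | any | $g_{i,2}$ with probability $1/t$, otherwise $\mathtt{hub}$ |
| $g_{i,2}$ | any | $g_{i,3}$ |
| $g_{i,3}$ | any | $\mathtt{hub}$ |

The environment $[p,p']$ has two gadgets, with parameters $p$ and $p'$, and an initial state labeled $0$. The first action chooses which gadget to enter, at its state $\mathtt{wait}$. There are $6d-1$ states in total.

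*Recurrence.* From any state, a hub is reached in expected time at most $t+1$. A positional policy then visits every state of its BSCC twice in expected time at most $4t+4$. The total is at most $7t$. By Markov's inequality and the remark after Definition 1, the environment is $T$-recurrent.

*A gadget with $p=0$ has value $0$.* A run of zeros between positive letters has length one or at least three, so there is no success. Runs of positive letters have length one or three and are followed by $0$. A violating letter is therefore either $0$ or the first letter of a positive run.

Let $i$ be the largest letter that occurs infinitely often. If $i=0$, the word has finitely many positive letters and no suffix in $R$. If $i>0$, then almost surely $iii$ occurs infinitely often, so a violation occurs. The largest letter of the resulting suffix either occurs finitely often or equals $i$. In the latter case, its first $ii$ is followed by $i$. In every case the word is rejected.

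*A gadget with $p=2t^{-k}$ has value at least $3/5$.* Make repeated attempts of the following form. Play action $1$ at the hub. After each run $iii$ with $i<k$, play $i+1$. After the first positive run of length one, play $0$. If the process stays at the hub, play $1$, which gives a success. Otherwise, begin a new attempt upon returning to the hub.

An attempt produces $kkk$ with probability $f=t^{-k}\le1/4$, and otherwise it causes no violation. It gives a success with probability $(1-f)p$. The value is therefore at least
$$\frac{(1-f)p}{f+(1-f)p}=\frac{2(1-f)}{3-2f}\ge\frac35 .$$

*Counting samples.* Fix $p=2t^{-k}$. In $[p,0]$ and $[0,p]$, a $\frac15$-optimal policy enters the better gadget with probability at least $2/3$. No policy does so in both.

Run the learner on $[0,0]$. Both a reset and action $0$ at a hub force a passage through $\mathtt{wait}$. So each use of action $0$ at a hub is preceded by its own transition from $\mathtt{wait}$ to $\mathtt{hub}$. The expected number of such uses is thus at most $n/t$.

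This execution can therefore be coupled with the execution on either $[p,0]$ or $[0,p]$ so that they differ with probability at most $pn/t$. Hence $2(2/3-pn/t)\le1$, which gives $n\ge t/(6p)=t^{d}/12$. ∎

## 4 Examples

We apply Definition 3 to common formulas over $\Sigma=2^{AP}$.

**Patrolling and sequencing.** Consider any Boolean combination of formulas $\mathbf{GF}\alpha$, $\alpha\,\mathbf U\,\beta$, and $\mathbf F(\alpha_1\wedge\mathbf F(\alpha_2\wedge\cdots))$ with propositional arguments. Tracking the progress of each formula gives a tracker whose only cycles are self-loops. In a $B$-component, acceptance is constant on $\mathrm{Full}(B)$, so the objective is tame. This includes the gridworld objective $\mathbf{GF}s\wedge\mathbf{GF}g$ of Perez et al. (2024).

**Response.** The formula $\mathbf G(a\to\mathbf Fb)$ has two residuals, *idle* and *pending*. If some letter of $B$ contains $b$, both residuals contain all of $\mathrm{Full}(B)$. Otherwise, the $B$-components are singletons with constant acceptance. The formula is therefore learnable.

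Its negation is not. For $B=\{\{a\},\{b\},\emptyset\}$, the two residuals form a dead component in which internal $\emptyset$-edges end in different states. The same argument applies to $\mathbf G(a\to\mathbf Fb)\wedge\mathbf Fg$, using the two residuals before $g$ occurs. So learnability is preserved by neither negation nor conjunction.

**Consecutive events.** The safety formula $\mathbf G(a\to\mathbf X\neg a)$ is not learnable. For $B=\{\{a\},\emptyset\}$, its two nonempty residuals form a component that is not dead. The word $(\{a\}\emptyset)^\omega$ labels a path inside it, but is rejected from the residual that follows $a$.

## 5 Conclusion

The recurrence time of the environment can replace that of the product exactly for the tame objectives. For these, the worst-case dependence on $T$ is $\tilde\Theta(T^{|\Sigma|})$ when the learner samples trajectories. For every other $\omega$-regular objective, no finite number of samples suffices.

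The exponent $|\Sigma|$ is a worst case over objectives, and we have not determined the best exponent for each individual formula. We have also not optimized the dependence on $|S|$ and $1/\varepsilon$, whose degrees in Theorem 2 depend on the objective.

## References

Alur, R.; Bansal, S.; Bastani, O.; and Jothimurugan, K. 2022. A framework for transforming specifications in reinforcement learning. In *Principles of Systems Design*, 604–624.

Ashok, P.; Křetínský, J.; and Weininger, M. 2019. PAC statistical model checking for Markov decision processes and stochastic games. In *CAV*, 497–519.

Baier, C.; and Katoen, J.-P. 2008. *Principles of Model Checking*. MIT Press.

Blackwell, D. 1962. Discrete dynamic programming. *Annals of Mathematical Statistics*, 33.

Brázdil, T.; et al. 2014. Verification of Markov decision processes using learning algorithms. In *ATVA*, 98–114.

Diekert, V.; and Gastin, P. 2008. First-order definable languages. In *Logic and Automata: History and Perspectives*.

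Diekert, V.; and Kufleitner, M. 2011. Fragments of first-order logic over infinite words. *Theory of Computing Systems*, 48.

Fu, J.; and Topcu, U. 2014. Probably approximately correct MDP learning and control with temporal logic constraints. arXiv:1404.7073.

Jin, C.; Krishnamurthy, A.; Simchowitz, M.; and Yu, T. 2020. Reward-free exploration for reinforcement learning. In *ICML*.

Perez, M.; Somenzi, F.; and Trivedi, A. 2024. A PAC learning algorithm for LTL and omega-regular objectives in MDPs. In *AAAI*. arXiv:2310.12248.

Puterman, M. L. 1994. *Markov Decision Processes*. Wiley.

Svoboda, J.; Bansal, S.; and Chatterjee, K. 2024. Reinforcement learning from reachability specifications: PAC guarantees with expected conditional distance. In *ICML*.

Thomas, W. 1990. Automata on infinite objects. In *Handbook of Theoretical Computer Science*, volume B.

Voloshin, C.; Le, H.; Chaudhuri, S.; and Yue, Y. 2022. Policy optimization with linear temporal logic constraints. In *NeurIPS*.

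Wagner, D.; Witzman, L.; and Ong, L. 2025. Near-optimal reinforcement learning for constrained recurrence objectives. arXiv:2511.19849.

Yang, C.; Littman, M. L.; and Carbin, M. 2022. On the (in)tractability of reinforcement learning for LTL objectives. In *IJCAI*. arXiv:2111.12679.

Yang, C.; Littman, M. L.; and Carbin, M. 2023. Computably continuous reinforcement-learning objectives are PAC-learnable. arXiv:2303.05518.

Zhang, Z.; Ji, X.; and Du, S. S. 2021. Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. In *COLT*. arXiv:2009.13503.
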